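# A Dimension Count for Approximating Minimum Cost Constrained Input Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the choice of a cheap set of inputs that keeps a structurally controllable system structurally controllable, when the input pattern is prescribed and the costs are non-negative. Let $\Delta-1$ be the largest number of source components of the state digraph on which one input acts. Moothedath, Chaporkar and Belur obtained a $\Delta$-approximation for this problem through minimum cost flows. We give a simpler proof. Each input is represented by a subspace of dimension at most $\Delta$. The inputs are scanned from the cheapest upwards, and an input is kept when it enlarges the span. The ratio follows by counting dimensions, without solving any weighted matching, covering or flow problem. For $n$ states and $O(n)$ inputs the scan takes $O(n^3)$ operations. The same count gives the theorem in its original form: every integral minimum cost flow in the system network is $\Delta$-approximate for the fixed cost flow problem.

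## I. Introduction

Consider a system $\dot x=Ax+Bu$ for which only the positions of the zero entries of $A$ and $B$ are known. Every input has a price, and the task is to buy a cheap set of inputs from which the system can be controlled. An example indicates the difficulty.

### A. Actuated Network Example

Suppose that the wiring of a plant is known but its gains are not, and that each available actuator drives a fixed group of states. An actuator can help in two ways. It can reach parts of the plant that receive no signal from elsewhere, and it can add one independent direction to the range of $[A\ B]$. A good selection lets one actuator do several of these jobs. The number $\Delta$ bounds how many jobs one actuator can do, and this is the only property of $\Delta$ that our proof uses.

### B. Earlier Work and Contributions

Lin [2] characterized structural controllability by an accessibility condition and a no-dilation condition. Shields and Pearson [3] treated multi-input systems in terms of generic rank. Pequito, Kar and Aguiar [4] showed that selecting the fewest inputs from a prescribed input pattern is NP-hard.

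The $\Delta$-approximation is the main theorem of Moothedath, Chaporkar and Belur [1, Theorem VI.6]. Their proof characterizes controllability by maximum flow, reduces input selection to a fixed cost flow problem, passes to a linear program, and invokes the integrality of minimum cost flows. A further argument solves the linear program in cubic time by minimum weight matching.

The shortest earlier route that we know comes from a later paper of the same authors [5]. It treats the two controllability conditions as separate optimization problems, a weighted set cover and a minimum weight perfect matching, and adds their costs. Greedy set cover then gives a logarithmic ratio. Taking the cheapest input for each source component, as in [1], gives the ratio $\Delta$. That argument is brief, but it rests on an exact algorithm for weighted matching and the proof of its optimality.

The proof below has no weighted subproblem. It treats both conditions at once, and the costs enter only through their order and one summation identity. Its ingredients have precedents. The scan is the matroid greedy rule [6], applied to subspaces instead of vectors. Comparing solutions at every point of the cost order and then summing by parts is the classical way to analyse that rule; see Korte and Hausmann [7]. Spanning by subspaces is a case of submodular set cover, studied by Wolsey [8]. Clark et al. [9] expressed controllability with dedicated inputs through two matroid rank functions, and used a greedy rule for strongly connected networks. We claim no improvement in ratio or running time. The contributions are as follows.

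- We prove the ratio $\Delta$ from Lin's criterion and elementary linear algebra (Theorem V.2), and implement the algorithm with unweighted augmenting paths (Lemma V.3).
- We deduce the flow statement of [1], for every integral optimum of its linear program. The existence of such an optimum is proved, not quoted (Theorem VI.3).

Section II states the problem, and Section III records the classical facts that we use. Section IV introduces the subspaces. Section V proves the approximation theorem, and Section VI derives its flow form. Section VII treats two special classes, and Section VIII concludes.

## II. Problem Formulation

Let $\bar A\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times m}$. A *realization* replaces the stars by real numbers. The pair is *structurally controllable* if some realization is controllable.

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. For $W\subseteq[m]$, let $\bar B_W$ consist of the columns indexed by $W$, and put
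$$\mathcal K=\{W\subseteq[m]:(\bar A,\bar B_W)\text{ is structurally controllable}\}.$$
We assume throughout that $[m]\in\mathcal K$. Input $j$ has cost $p_j\ge0$, and $p(W)=\sum_{j\in W}p_j$. We number the inputs so that
$$p_0:=0\le p_1\le\dots\le p_m,$$
breaking ties arbitrarily.

**Problem II.1 (minCCIS).** Find $W\in\mathcal K$ of minimum cost $p(W)$.

The minimum is denoted by $p^\star$. Unit costs give the minimum cardinality problem.

## III. Graph Theoretic Results for Structural Controllability

The state digraph has vertices $x_1,\dots,x_n$ and an edge from $x_l$ to $x_r$ whenever $\bar A_{rl}=\star$. Let $\mathcal N_1,\dots,\mathcal N_q$ be its *source components*, that is, the strongly connected components that no edge enters from outside. In [1] they are called non-top linked SCCs. Define
$$\Gamma_j=\{i:\bar B_{rj}=\star\text{ for some }x_r\in\mathcal N_i\},\qquad \Gamma(W)=\bigcup_{j\in W}\Gamma_j,$$
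$$\Delta=1+\max_j|\Gamma_j|.$$
Input $j$ *covers* $\mathcal N_i$ if $i\in\Gamma_j$.

A pattern is also a bipartite graph, with rows and columns as vertices and stars as edges. A *matching* is a set of stars with no two in the same row or column. Like [1], we start from Lin's criterion.

**Proposition III.1 ([2], [3]; see [10] for the matching form).** $W\in\mathcal K$ if and only if $\Gamma(W)=[q]$ and $[\bar A\ \bar B_W]$ has a matching of size $n$.

The next two facts are not needed for Theorem V.2. The first is used to implement the algorithm, and the second to treat flows.

**Proposition III.2.**

(a) (Berge [11]) A matching is maximum if and only if it has no augmenting path, that is, no alternating path between two unmatched vertices.

(b) (Kőnig [12]) If a maximum matching of a pattern has size $\rho$, then some set of $\rho$ rows and columns contains all its stars.

## IV. Structural Controllability and Sums of Subspaces

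Fix a realization $(A,B)$ in which the stars are replaced by algebraically independent numbers. It serves only in the analysis. The determinant of a square submatrix of $[A\ B]$ is a signed sum of distinct monomials, one for each perfect matching, so nothing cancels. Hence the rank of any submatrix equals the maximum size of a matching in its pattern.

Let $b_j$ be the $j$th column of $B$, and let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. In $\mathbb R^n\oplus\mathbb R^q$ define
$$V_0=\operatorname{im}A\oplus0,\qquad V_j=\operatorname{span}\{b_j\}\oplus\operatorname{span}\{e_i:i\in\Gamma_j\}\quad(j\in[m]).$$
Then $\dim V_j\le\Delta$ for every $j\in[m]$. Put $V(W)=V_0+\sum_{j\in W}V_j$, and let $d(W)$ be its codimension.

**Lemma IV.1.** We have
$$d(W)=\big(n-\operatorname{rank}[A\ B_W]\big)+\big(q-|\Gamma(W)|\big).\tag{1}$$
Moreover, $W\in\mathcal K$ if and only if $V(W)$ is the whole space.

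*Proof.* By definition, $V(W)=\operatorname{im}[A\ B_W]\oplus\operatorname{span}\{e_i:i\in\Gamma(W)\}$, which gives (1). The two terms of (1) vanish exactly when the two conditions of Proposition III.1 hold. ∎

## V. Approximation Algorithm for minCCIS

Write $d_k=d([k])$, so that $d_0\ge d_1\ge\dots\ge d_m=0$.

> **Algorithm 1.** For $j=1,\dots,m$, keep input $j$ if $d_j<d_{j-1}$. Return the set $\mathcal I$ of inputs kept.

By (1), an input is kept when it enlarges the maximum matching or is the first to cover some source component.

**Lemma V.1.** For every $T\in\mathcal K$ and $0\le k<m$,
$$|\mathcal I\setminus[k]|\;\le\;d_k\;\le\;\Delta\,|T\setminus[k]|.$$

*Proof.* After step $k$ the codimension falls from $d_k$ to $0$, and each kept input lowers it by at least one. This is the first inequality. Adding the subspaces $V_j$ with $j\in T\setminus[k]$ to $V([k])$ gives the whole space, and each has dimension at most $\Delta$. This is the second. ∎

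For any real $z_1,\dots,z_m$, summation by parts gives
$$\sum_{j=1}^m p_jz_j=\sum_{k=0}^{m-1}(p_{k+1}-p_k)\sum_{j>k}z_j.\tag{2}$$
Set $D=\sum_{k=0}^{m-1}(p_{k+1}-p_k)\,d_k$.

**Theorem V.2.** The output of Algorithm 1 satisfies $\mathcal I\in\mathcal K$ and
$$p(\mathcal I)\le D\le\Delta\,p^\star.$$

*Proof.* If $j$ is not kept, then $V_j\subseteq V([j-1])$. By induction on $j$, every $V_j$ lies in $V(\mathcal I)$. So $V(\mathcal I)$ is the whole space, and $\mathcal I\in\mathcal K$.

Take an optimal $T$ in Lemma V.1, multiply by $p_{k+1}-p_k\ge0$, and sum over $k$. By (2), applied to the indicator vectors of $\mathcal I$ and $T$, the three sums are $p(\mathcal I)$, $D$ and $\Delta\,p(T)$. ∎

This completes the proof of the ratio. It remains to count operations.

**Lemma V.3.** After the costs are sorted, Algorithm 1 takes $O(n^2(n+m))$ operations. In particular, it runs in $O(n^3)$ when $m=O(n)$, the setting of the complexity bound in [1].

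*Proof.* The source components and the sets $\Gamma_j$ take $O(n^2+nm)$ operations. For the ranks in (1), insert the columns of $[\bar A\ \bar B]$ from left to right while maintaining a maximum matching. A new column raises the maximum by at most one. Since the previous matching was maximum, any augmenting path has the new column as an endpoint. By Proposition III.2(a), one search from that column suffices. The search scans only that column and at most $n$ matched columns, so it takes $O(n^2)$ operations. There are $n+m$ insertions. ∎

**Remark V.4.** The ratio $\Delta$ can also be reached with nothing but a controllability test. Start with all inputs and, for $j=m,\dots,1$, discard $j$ if structural controllability survives. When $j$ is examined, all of $[j-1]$ is still present. Thus every $j\notin\mathcal I$ is discarded, and the result is a member of $\mathcal K$ contained in $\mathcal I$.

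## VI. Approximation of the Fixed Cost Flow Problem

The theorem of [1] is stated for a network with source $s$, sink $t$ and further vertices $\mathcal N_i,x'_r,x_l,u_j,u'_j$. The following edges have capacity one and cost zero:

- $(s,\mathcal N_i)$, $(s,x'_r)$, $(x_l,t)$ and $(u_j,u'_j)$, for all indices;
- $(\mathcal N_i,u'_j)$ when $i\in\Gamma_j$;
- $(x'_r,x_l)$ when $\bar A_{rl}=\star$, and $(x'_r,u_j)$ when $\bar B_{rj}=\star$.

In addition, each edge $(u'_j,t)$ has capacity $n+1$ and cost $p_j$. The in-degree of $u'_j$ is $1+|\Gamma_j|$, so our $\Delta$ is the maximum in-degree used in [1].

Call a feasible real-valued flow *full* if its value is $n+q$, that is, if it saturates every edge leaving $s$. For such a flow put
$$z_j(f)=f(u'_j,t),\qquad \mathcal I_f=\{j:z_j(f)>0\},$$
$$c_f=p(\mathcal I_f),\qquad C_f=\sum_jp_jz_j(f).$$
The minimum cost fixed flow problem (MCFF) minimizes $c_f$ over full flows, and its optimum is $c^\star$. The linear program of [1] minimizes $C_f$ over full flows, and its optimum is $C_{\rm OPT}$. We show that $C_{\rm OPT}$ is the number $D$ of Theorem V.2.

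**Lemma VI.1.** For every full flow $f$ and every $W\subseteq[m]$,
$$\sum_{j\notin W}z_j(f)\ge d(W).$$

*Proof.* Let $\rho=\operatorname{rank}[A\ B_W]$. The edges $(x'_r,x_l)$, together with the edges $(x'_r,u_j)$ for $j\in W$, are the stars of $[\bar A\ \bar B_W]$. By Proposition III.2(b), some $\rho$ of their endpoints meet them all. Each endpoint passes at most one unit, so these edges carry at most $\rho$ units. Hence at least $n-\rho$ of the units entering the vertices $x'_r$ travel along edges $(u_j,u'_j)$ with $j\notin W$.

Also, each of the $q-|\Gamma(W)|$ components not covered by $W$ sends its unit along edges $(\mathcal N_i,u'_j)$ with $j\notin W$. Add the two amounts and use (1). ∎

**Lemma VI.2.** Algorithm 1 yields an integral full flow $g$ with $z_j(g)=d_{j-1}-d_j$ for all $j$. In particular, $\mathcal I_g=\mathcal I$.

*Proof.* The final matching in Lemma V.3 has size $n$. Route the unit from each $x'_r$ through its matched column to $t$. Route the unit from each $\mathcal N_i$ through $u'_j$, where $j$ is the first input that covers it.

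An augmentation adds the new column to the set of matched columns and otherwise leaves that set unchanged. So column $j$ of $\bar B$ is matched at the end exactly when it raised the rank. By (1), $z_j(g)=d_{j-1}-d_j$. This is at most $q+1\le n+1$, and every other edge carries at most one unit. ∎

**Theorem VI.3.** We have $c^\star=p^\star$, and the integral flow $g$ attains $C_{\rm OPT}=D$. Every integral full flow $f$ with $C_f=C_{\rm OPT}$ satisfies $\mathcal I_f\in\mathcal K$ and
$$c_f\le\Delta\,c^\star.$$

*Proof.* Let $f$ be any full flow. Lemma VI.1 with $W=\mathcal I_f$ gives $d(\mathcal I_f)=0$. Hence $\mathcal I_f\in\mathcal K$, and so $c^\star\ge p^\star$. Conversely, Lemma VI.2 applied to $(\bar A,\bar B_T)$, with $T$ optimal, gives a full flow that uses only inputs in $T$. Thus $c^\star=p^\star$.

Lemma VI.1 with $W=[k]$ gives $\sum_{j>k}z_j(f)\ge d_k$, and equality holds for $g$. By (2), $C_f\ge D=C_g$.

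Finally, if $f$ is integral and optimal, then $z_j(f)\ge1$ on $\mathcal I_f$. Theorem V.2 gives $c_f\le C_f=D\le\Delta\,p^\star=\Delta\,c^\star$. ∎

**Remark VI.4.** The optimum used in [1] is also integral (Lemma VI.3 there), and this hypothesis cannot be dropped. Take one state with a self-loop and $m\ge3$ inputs of unit cost acting on it. Then $\Delta=2$ and $c^\star=1$. Sending the unit of $x'_1$ through $x_1$ and spreading the unit of $\mathcal N_1$ over all inputs is optimal for the linear program, but gives $c_f=m$.

## VII. Special Cases

Better ratios follow whenever the subspaces can be made smaller. We recover the two classes considered in [1]. The irreducible class was solved earlier in [13].

**Corollary VII.1.** If $\bar A$ has a matching of size $n$, then Theorems V.2 and VI.3 hold with $\Delta-1$ in place of $\Delta$.

*Proof.* Now $\operatorname{im}A=\mathbb R^n$. Omitting $b_j$ from $V_j$ changes no $V(W)$ and leaves dimension at most $\Delta-1$. ∎

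**Corollary VII.2.** Let the state digraph be strongly connected. If $\operatorname{rank}A=n$, then Algorithm 1 is optimal. Otherwise it becomes optimal when the second term of (1) is omitted.

*Proof.* Here $q=1$ and $\Delta=2$, so the first case is Corollary VII.1. In the second case, any $W$ with $\operatorname{rank}[A\ B_W]=n$ contains a non-zero column, which covers the only source component. The criterion in Lemma IV.1 therefore remains valid without the summand $\mathbb R^q$. The input subspaces then have dimension at most one, and the proof of Theorem V.2 gives ratio one. ∎

**Remark VII.3.** The omission is necessary. Let the state digraph be $x_2\leftrightarrow x_1\leftrightarrow x_3$, without self-loops. Let input 1 act only on $x_1$ at cost $1$, and input 2 only on $x_2$ at cost $1+\varepsilon$, where $\varepsilon>0$. Then $(d_0,d_1,d_2)=(2,1,0)$. The unmodified scan and the linear program both select the two inputs, although input 2 alone suffices. Accordingly, [1, Corollary VII.2] must be read with the source component vertex removed from the network, as is done in its proof.

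**Remark VII.4.** Transposing the patterns gives the same results for selecting outputs for structural observability. The results also hold in discrete time, with controllability understood as the Kalman rank condition.

## VIII. Conclusion

A set of inputs gives structural controllability exactly when its subspaces, together with $V_0$, span the whole space. A scan in order of cost gains at least one dimension from each input it keeps, while an optimal solution gains at most $\Delta$ from each of its inputs. Summing this comparison over the costs proves the $\Delta$-approximation theorem of [1]. The same sum is the optimal value of the linear program in [1], which gives the flow form of the theorem.
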